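# The Second-Order Null Distribution in Weighted-Graph-Based Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null distribution of the weighted-graph scan statistic $S_1$ of Nie and Nicolae (2021), which includes the energy distance and kernel scans. They proved that $S_1$ converges weakly to a functional of Brownian bridges. Assuming only that the edge weights have a finite second moment, we show that the error of this approximation is $O(n^{-1/2})$ at every significance level, with no logarithmic factor. Apart from one arithmetic case in dimension one, we also find the coefficient of $n^{-1/2}$. It is an average of random walk overshoots and is always strictly positive. No condition on the eigenvalues and no Cramér condition is needed.

## 1 Introduction

Distance-based change point tests compare the observations on the two sides of each candidate time and maximize over the candidates. They apply to vectors, functions and networks. For the statistic $S_1$, Theorem 4.1(a) of Nie and Nicolae (2021) supplies a null limit from which critical values are computed. That theorem gives no rate. Its authors attribute the leading error to the mean distance and to skewness. They adjust for the first and leave the second uncorrected.

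Related work falls into three groups. The first establishes weak limits for such scans (Biau et al., 2016; Boniece et al., 2023).

The second gives error bounds. For a single degenerate U-statistic, sharp rates are known and depend on the rank of the kernel (Bentkus and Götze, 1999; Liu et al., 2026). For maxima there are Gaussian chaos approximations (Cai and Hu, 2026) and Hilbert space couplings whose accuracy depends on eigenvalue decay (Götze and Zaitsev, 2012). Maxima of linear statistics admit the rate $n^{-1/2}$ up to logarithms (Aronow and Lopatto, 2026; Chernozhukov et al., 2026). These bounds do not identify the leading error of a scan.

The third group treats boundary crossing in finite dimension. Nagaev (1970) obtained the rate $n^{-1/2}$ for real random walks. Siegmund (1979) and Asmussen et al. (1995) found correction terms in one dimension, and Gobet and Menozzi (2010) did so for Euler schemes of diffusions.

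We obtain the exact order and the leading term of the error for $S_1$, whose feature space is usually infinite-dimensional. Our moment assumption is weaker than that of Nie and Nicolae. The main new tool is boundary regularity for survival probabilities of a Hilbert space valued Brownian motion, including in directions outside its Cameron–Martin space.

Section 2 gives the setting, Section 3 defines the correction, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Preliminary Setups

### 2.1 Problem Setting

We work under the null hypothesis that $y_1,\dots,y_n$ are i.i.d. with law $F_0$. The distance $d$ is a semi-metric of negative type. Thus $d(y,y')=\|\phi(y)-\phi(y')\|^2$ for a map $\phi$ into a Hilbert space $\mathcal H$ (Sejdinovic et al., 2013). As usual, $\mathcal H$ is taken separable and $\phi$ measurable. For independent $y,y'\sim F_0$ we assume
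$$0<\mathbb E\,d(y,y')^2<\infty.\tag{1}$$

Center $\phi$ so that $X=\phi(y)$ has mean zero. Then (1) says $0<\mathbb E\|X\|^4<\infty$, whereas Nie and Nicolae require $\mathbb E\|X\|^{4+2\delta}<\infty$. Let $\Sigma$ be the covariance operator of $X$, with eigenvalues $\lambda_l$. We replace $\mathcal H$ by the closed span of the support of $X$, so that $\Sigma$ is injective.

### 2.2 Weighted-Graph-Based Statistics

Let $\bar d_{A(t)}$ be the average distance between $\{y_i\}_{i\le t}$ and $\{y_i\}_{i>t}$. Let $\bar d_{B_1(t)}$ and $\bar d_{B_2(t)}$ be the averages over distinct pairs within these two groups. Fix $0<\rho_0<\rho_1<1$ and put $n_i=\lceil n\rho_i\rceil$. The statistic is
$$S_1=\max_{n_0\le t\le n_1}\frac{t(n-t)}n\Big(\bar d_{A(t)}-\tfrac12\bar d_{B_1(t)}-\tfrac12\bar d_{B_2(t)}\Big).$$
The modified statistic $\widetilde S_1$ of Nie and Nicolae replaces the bracket by $\|\bar X_{t-}-\bar X_{t+}\|^2$. The weak limit of $S_1$ is
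$$S_\infty=\max_{\rho_0\le\rho\le\rho_1}\frac{\|W^0(\rho)\|^2}{\rho(1-\rho)}-\operatorname{tr}\Sigma,$$
where $W^0=(\sqrt{\lambda_l}\,W^0_l)_l$ and the $W^0_l$ are independent Brownian bridges.

### 2.3 Notations

We write $X_i=\phi(y_i)$, $v=\operatorname{tr}\Sigma$ and $\sigma(z)=\langle\Sigma z,z\rangle^{1/2}$. For any sequence, $\bar X$, $\bar X_{t-}$ and $\bar X_{t+}$ denote its averages over all $i$, over $i\le t$ and over $i>t$. We put $F(x)=\mathbb P(S_\infty\le x)$, and $\hat\rho$ is the first maximizer in the definition of $S_\infty$. A real random variable is *arithmetic* if it takes values in $h\mathbb Z$ for some $h>0$.

## 3 Proposed Correction

Near its maximum, the scan moves like a one-dimensional random walk in a random direction. For $z\ne0$, let $L_z$ be the first strictly positive value of the walk $\sum_{i\le k}\langle z,X_i\rangle$. Define
$$\beta(z)=\frac{\mathbb EL_z^2}{2\,\mathbb EL_z},\qquad \Gamma=\frac{2\,\beta(W^0(\hat\rho))}{\hat\rho(1-\hat\rho)}.$$
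The correction is the function $\Psi$ with
$$\int_B\Psi(x)\,dx=\mathbb E[\Gamma;\,S_\infty\in B]\quad\text{for Borel }B\subset(-v,\infty).\tag{2}$$
Informally, $\Psi(x)=F'(x)\,\mathbb E[\Gamma\mid S_\infty=x]$, and $S_1$ behaves like $S_\infty-\Gamma/\sqrt n$.

**An Illustrating Example.** Let $F_0=N(0,1)$ and $d(y,y')=(y-y')^2$. Then $\beta(z)=\beta_0|z|$, where $\beta_0\approx0.583$ is the Gaussian overshoot constant (Siegmund, 1985). Hence
$$\Gamma=2\beta_0\sqrt{\frac{S_\infty+1}{\hat\rho(1-\hat\rho)}},$$
which is the classical continuity correction. In general $\beta$ depends on the whole law of $X$, and not only on $\Sigma$.

### 3.1 Connections to Other Approximation Methods

Our proof sums the increments of the Brownian survival probability along the discrete path and isolates the exit step. This scheme is used by Gobet and Menozzi (2010). The treatment of the exit step follows nonlinear renewal theory (Woodroofe, 1982).

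Two further ideas are needed. Conditioning on the unordered sample turns the CUSUM process into a martingale. Also, parabolic regularity theory does not apply when $\dim\mathcal H=\infty$, so we replace it by an argument based on Lévy's midpoint construction. The counting step in that argument is modeled on influence and Fourier bounds for Boolean formulas of bounded width (Mansour, 1995; Boppana, 1997).

## 4 Asymptotics

**Theorem 4.1 (Second-order asymptotic null).** *Assume (1), and let $J\subset(-v,\infty)$ be compact.*

*(a) **Rate:** there is a constant $C$ such that, for all large $n$,*
$$\sup_{x\in J}|\mathbb P(S_1\le x)-F(x)|\le Cn^{-1/2}.$$

*(b) **Expansion:** suppose that $\dim\mathcal H\ge2$, or that $\dim\mathcal H=1$ and $X$ is not arithmetic. Then (2) holds for a continuous, strictly positive $\Psi$, and uniformly in $x\in J$,*
$$\mathbb P(S_1\le x)=F(x)+\frac{\Psi(x)}{\sqrt n}+o(n^{-1/2}).$$

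*Both conclusions also hold for $\widetilde S_1-v$, with the same $\Psi$.*

**Remark 4.1.** The interval $(-v,\infty)$ carries all the mass of $F$, so (a) implies the limit theorem of Nie and Nicolae for $S_1$. Part (b) allows discrete data. For $d(y,y')=\|y-y'\|$ on $\mathbb R^p$, it needs only a finite variance and at least three support points.

**Remark 4.2.** The terms that are linear in the third moments of $X$ cancel by symmetry. So does the effect of passing from $S_1$ to $\widetilde S_1-v$. The whole error of order $n^{-1/2}$ comes from the overshoot.

**P-value approximation.** By Proposition A.2 below, $F$ is continuous and strictly increasing on $(-v,\infty)$. Theorem 4.1 and the intermediate value theorem therefore give the following.

**Corollary 4.1.** *Under the conditions of (b), let $0<\alpha<1$ and $F(q_\alpha)=1-\alpha$. Then*
$$\mathbb P(S_1>q_\alpha)=\alpha-n^{-1/2}\Psi(q_\alpha)+o(n^{-1/2}),$$
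*so the test is conservative for large $n$. The equation $F(q)+n^{-1/2}\Psi(q)=1-\alpha$ has solutions $q_{\alpha,n}\to q_\alpha$, and $\mathbb P(S_1>q_{\alpha,n})=\alpha+o(n^{-1/2})$.*

## 5 Discussion and Conclusion

The error of the limit approximation for $S_1$ has an exact order, a sign and an explicit coefficient. The results concern a fixed pair $(F_0,d)$, the population eigenvalues and thresholds in compact sets. They do not cover the effect of estimating $F$ and $\Psi$, or the scale statistic $S_2$ of Nie and Nicolae. In the one-dimensional arithmetic case we prove only the rate.

## References

- Aronow, P. M. and P. Lopatto (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.
- Asmussen, S., P. Glynn and J. Pitman (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5.
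- Bentkus, V. and F. Götze (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* 27.
- Biau, G., K. Bleakley and D. Mason (2016). Long signal change-point detection. *Electron. J. Stat.* 10.
- Boniece, B. C., L. Horváth and L. Trapani (2023). On changepoint detection in functional data using empirical energy distance. arXiv:2310.04853.
- Boppana, R. (1997). The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.* 63.
- Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
- Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
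- Gobet, E. and S. Menozzi (2010). Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Process. Appl.* 120.
- Götze, F. and A. Zaitsev (2012). Estimates for the rate of strong approximation in Hilbert space. arXiv:1203.5695.
- Lieberman, G. (1996). *Second Order Parabolic Differential Equations.* World Scientific.
- Liu, C., S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.
- Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. System Sci.* 50.
- Nagaev, S. V. (1970). On the speed of convergence in a boundary problem I, II. *Theory Probab. Appl.* 15.
- Nie, L. and D. L. Nicolae (2021). Weighted-graph-based change point detection. arXiv:2103.02680.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
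- Sejdinovic, D., B. Sriperumbudur, A. Gretton and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41.
- Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11.
- Siegmund, D. (1985). *Sequential Analysis.* Springer.
- Taylor, S. J. and J. G. Wendel (1966). The exact Hausdorff measure of the zero set of a stable process. *Z. Wahrsch. Verw. Gebiete* 6.
- Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis.* SIAM.

## Appendix A. Additional Theoretical Results

Put $c=x+v$ with $x\in J$, and $a_i=\rho_i/(1-\rho_i)$. Let $W$ be a Brownian motion in $\mathcal H$ with covariance $\Sigma$, and take $W^0(\rho)=(1-\rho)W_{\rho/(1-\rho)}$. Then
$$S_\infty+v=\max_{a_0\le s\le a_1}\|W_s\|^2/s.$$
Let $\hat s$ be the first maximizer, and let $\tau=\inf\{s\ge a_0:\|W_s\|^2>cs\}$. Define
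$$u(s,z,b)=\mathbb P\big(\|z+W_{s'-s}\|^2\le cs'+b\ \text{ for all }s'\in[s\vee a_0,a_1]\big),\qquad r=cs+b-\|z\|^2.$$
Thus $F(x)=u(0,0,0)$, and $u$ is even in $z$. We distinguish two stages.

- **Stage I** is $0\le s<a_0$. Here $\iota=1$ and $T=a_0-s$.
- **Stage II** is $a_0\le s<a_1$ with $r\ge0$. Here $\iota=0$ and $T=a_1-s$.

Set
$$D=\min(1,\sqrt T+|r|),\qquad w=1+\|z\|+\frac{\mathbf 1\{\dim\mathcal H=\infty\}}{\sigma(z)+\iota\sqrt T},$$
where the last term is zero in finite dimension.

The symbol $\nabla$ means differentiation in $z$. The constants $C,K$ may change from line to line. They depend only on $F_0,d,\rho_0,\rho_1,J$ and on the orders of the derivatives and moments involved.

**Proposition A.1 (Regularity).** *Let $|b|\le ca_0/4$ and $w<\infty$. In each stage $u$ is smooth and $u_s+\frac12\operatorname{tr}(\Sigma\nabla^2u)=0$. In stage II it is smooth up to $r=0$ and vanishes there. For $k+2j\ge1$,*
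$$\|\partial_s^j\nabla_{z,b}^ku\|\le Cw^KD^{\iota-k-2j},\qquad \|\nabla^2u+2u_bI\|_{\rm HS}\le Cw^KD^{\iota-2}.$$
*These derivatives are jointly continuous in $(c,s,z,b)$ in the norms shown.*

**Proposition A.2 (Boundary formula).** *We have $u_b>0$ at every point of stage II with $r=b=0$. For measurable $\psi\ge0$ and Borel $B\subset(-v,\infty)$,*
$$\mathbb E[\psi(\hat s,W_{\hat s});S_\infty\in B]=\int_B\mathbb E\big[\tau\,u_b(\tau,W_\tau,0)\,\psi(\tau,W_\tau);\ a_0<\tau<a_1\big]\,dx.$$

Take $\psi=2(1+s)\beta(z)/s$. Since $\beta$ is positively homogeneous of degree one, (2) holds for the strictly positive function
$$\Psi(x)=2\,\mathbb E\big[(1+\tau)\,u_b(\tau,W_\tau,0)\,\beta(W_\tau);\ a_0<\tau<a_1\big].\tag{3}$$
Its finiteness and continuity are proved with Theorem 4.1(b).

## Appendix B. Technical Proofs

### B.1 Some Useful Results

**(R1)** (Pinelis, 1994.) For a Hilbert space martingale with differences $e_i$, and $q\ge2$,
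$$\mathbb E\max_k\Big\|\sum_{i\le k}e_i\Big\|^q\le C_q\Big\{\mathbb E\Big(\sum_i\mathbb E_{i-1}\|e_i\|^2\Big)^{q/2}+\mathbb E\max_i\|e_i\|^q\Big\}.$$

**(R2)** (Esseen, 1968.) A sum of $t$ i.i.d. vectors in $\mathbb R^q$ with nonsingular covariance lies in any given ball of radius $R\ge1$ with probability at most $C(R/\sqrt t)^q$.

**(R3)** (Nualart, 2006, Propositions 1.5.7 and 2.1.4.) The divergence is continuous from the Malliavin–Sobolev space $\mathbb D^{k+1,q}$ to $\mathbb D^{k,q}$. Suppose $Y,\Xi\in\mathbb D^\infty$ and the norm of the Malliavin derivative of $Y$ has all negative moments. Then $\mathbb E[f^{(k)}(Y)\Xi]=\mathbb E[f(Y)\Xi_k]$, where $\|\Xi_k\|_2$ is bounded by a polynomial in finitely many of these norms and moments.

**(R4)** (Siegmund, 1985, Chapter VIII.) Consider a centered, non-arithmetic real walk with a finite third moment and first ladder height $L$. As the level tends to infinity, the overshoot converges in law to the density $\mathbb P(L>\cdot)/\mathbb EL$, whose mean is $\mathbb EL^2/(2\mathbb EL)<\infty$. This holds for both strict and weak passage.

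**(R5)** (Taylor and Wendel, 1966.) The zero set of a real Brownian motion has zero $\frac12$-dimensional Hausdorff measure.

### B.2 Proof of Proposition A.1

The main step is smoothness in the directions tangent to the boundary.

**Lemma B.1.** *Let $\dim\mathcal H=\infty$, $z\ne0$ and $R>0$, and let $\epsilon,\mu$ lie in a bounded set. Put*
$$Y_s=2\langle z,W_s\rangle+\epsilon\|W_s\|^2-\mu s,\qquad \Phi=\mathbb P\big(\sup_{s\le1}Y_s\le R\big),\qquad \Omega=\sigma(z)+\sigma(z)^{-1}.$$
*Then $\Phi$ is smooth and $\Phi\le C\Omega R^{1/4}$. Every mixed derivative formed from $R\partial_R$, $\partial_\epsilon$, $\partial_\mu$ and derivatives in $z$ along vectors $e$ with $\sigma(e)\le1$ is bounded by $C\Omega^K$.*

*Proof.* For $R\le1$, the supremum of $|Y_s-2\langle z,W_s\rangle|$ on $[0,R]$ has mean at most $CR$. So it exceeds $R^{3/4}$ with probability at most $CR^{1/4}$. The reflection principle for $\langle z,W\rangle$ now gives $\Phi\le C\Omega R^{1/4}$.

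The function $\Phi$ is invariant under a common rescaling of $(R,z,\epsilon,\mu)$. It therefore suffices to treat derivatives in $(z,\epsilon,\mu)$.

We will use that, for every $q$,
$$\mathbb E\,\sigma(z+\epsilon W_s)^{-q}\le C(\sigma(z)+|\epsilon|\sqrt s)^{-q}.\tag{4}$$
Indeed, the Gaussian density of the first $j$ coordinates gives $\mathbb P(\sigma(z+\epsilon W_s)\le h)\le C(h/(|\epsilon|\sqrt s))^j$ for every $j$. If $h\le\sigma(z)/2$, Markov's inequality also gives the bound $C(|\epsilon|\sqrt s/\sigma(z))^j$. The first bound and the geometric mean of the two imply (4).

Let $N=2^p$, and let $m$ range over $\{1/N,\dots,1\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put
$$f=\prod_m\chi(N(R-Y_m)),\qquad\Phi_N=\mathbb Ef.$$
We claim that, for every $\eta>0$, each parameter derivative satisfies
$$|\partial^k\Phi_N|\le C_\eta\Omega^{K_\eta}N^\eta.\tag{5}$$

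*Step 1: local vector fields.* For $\omega\in\mathcal H$ define
$$\m{n}(\omega)=\frac{\Sigma^{1/2}(z+\epsilon\omega)}{2\sigma(z+\epsilon\omega)^2},\qquad\mathcal A=\langle\Sigma^{1/2}\mathbf n,\nabla_\omega\rangle.$$
Regarding $Y_s$ as a function of $\omega=W_s$, we have $\mathcal AY_s=1$.

Let $\mathcal P$ consist of the polynomials in $s$, $\langle e,\Sigma^j\omega\rangle$, $\langle\omega,\Sigma^j\omega\rangle$ and $\sigma(z+\epsilon\omega)^{-2}$ with coefficients bounded by $C\Omega^K$. Here $j\ge0$, and $e$ is $z$ or one of the directions of differentiation. This class is closed under $\mathcal A$. For $\ell\in\mathcal P$, the product rule and (4) show that $s\mapsto(\ell\mathbf n)(s,W_s)$ is bounded and $\frac12$-Hölder in every $\mathbb D^{k,q}$, with constants $C\Omega^K$.

Write $f^{(k)}[\ell^1,\dots,\ell^k]$ for the $k$th derivative of $f$ in the vector $(Y_m)_m$, along the vectors $(\ell^a(m,W_m))_m$. A derivative of $\Phi_N$ is the expectation of such a term, with $\ell^a\in\mathcal P$ and $\ell^a(0,0)=0$.

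Put $\mathcal B_\ell=\sum_m\ell(m,W_m)\mathcal A_m$, where $\mathcal A_m$ acts on the variable $W_m$. Then $\mathcal B_{\ell^1}\cdots\mathcal B_{\ell^k}f$ equals $f^{(k)}[\ell^1,\dots,\ell^k]$ plus terms of the same form and lower order, with directions such as $\ell^1\mathcal A\ell^2$. By induction on $k$, it suffices to bound $\mathbb E\,\mathcal B_{\ell^1}\cdots\mathcal B_{\ell^k}f$.

*Step 2: the midpoint tree.* The root is $m=1$, with $I_1=(0,1]$ and $\triangle_1\omega=\omega_1$. An odd multiple $m$ of $2^{-j}$, $j\ge1$, belongs to generation $j$ and has
$$I_m=(m-2^{-j},m+2^{-j}),\qquad\triangle_m\omega=2^{(j+1)/2}\big(\omega_m-\tfrac12\omega_{m-2^{-j}}-\tfrac12\omega_{m+2^{-j}}\big).$$
The grid points in $I_m$ are $m$ and its descendants. We have $\triangle_mW=\Sigma^{1/2}g_m$ with independent standard Gaussian sequences $g_m$.

Since $\ell(0,0)=0$, the chain rule gives
$$\mathcal B_\ell=\sum_m\mathcal B_{\ell,m},\qquad\mathcal B_{\ell,m}=\langle\triangle_m(\ell\mathbf n),\nabla_{g_m}\rangle.$$
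The coefficient $\triangle_m(\ell\mathbf n)$ depends only on the Gaussians at $m$ and its ancestors. By the Hölder property, each of its Sobolev norms is at most $C\Omega^K$.

Fix $(m_1,\dots,m_k)$. Integrating by parts and using (R3), we find a variable $\Xi$ such that
$$\mathbb E\,\mathcal B_{\ell^1,m_1}\cdots\mathcal B_{\ell^k,m_k}V=\mathbb E[V\Xi]\quad(V\in\mathbb D^\infty),\qquad\|\Xi\|_q\le C\Omega^K.$$
The bound is uniform in $N$ and in the tuple.

Let $\mathcal M$ be the set of those $m_a$ that have no strict descendant in the tuple. The intervals $I_m$, $m\in\mathcal M$, are disjoint. If $V$ does not depend on $g_m$ for some $m\in\mathcal M$, then $\mathbb E[V\Xi]=0$. This is because the operators at other nodes of the tuple preserve that property, and an operator at $m$ then gives zero.

*Step 3: counting.* Let $f_m$ be the product of the factors of $f$ with index in $I_m$. Let $f_{\rm out}$ be the product of the factors outside $\bigcup_{\mathcal M}I_m$. Put
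$$1-p_m=\mathbb E[f_m\mid g_{m'},\ m'\notin I_m],$$
which depends only on the strict ancestors of $m$. By Step 2,
$$\mathbb E[f\Xi]=\mathbb E\Big[\Xi f_{\rm out}\prod_{m\in\mathcal M}(f_m-1+p_m)\Big].$$

Given the Gaussians outside $\bigcup_{\mathcal M}I_m$, the variables $f_m\in[0,1]$ are independent. Their mean absolute deviations are at most $2p_m(1-p_m)$. Splitting according to whether $|\Xi|\le N^{\eta/2}\|\Xi\|_q$, we get
$$|\mathbb E[f\Xi]|\le C\Omega^K\Big\{N^{\eta/2}\,\mathbb E\Big[f\prod_{m\in\mathcal M}p_m\Big]+N^{-\eta(q-1)/2}\Big\}.$$

Let $P_j$ be the sum of the $p_m$ in generation $j$. The conditional mean of $f$ given the earlier generations is at most $e^{-P_j}$. Hence $\mathbb E[fP_j^k]\le C$, and
$$\mathbb E\Big[f\Big(1+\sum_mp_m\Big)^k\Big]\le C(p+2)^k.$$
Each $\mathcal M$ arises from at most $(k(p+1))^k$ tuples. Summing over the $N^k$ tuples, with $q$ large, proves (5).

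*Step 4: the limit.* By Gaussian moment bounds, $Y$ oscillates by at most $N^{-1/3}$ on every grid cell, except with probability $C\Omega^K/N$. Clearly $\Phi\le\Phi_N$.

If $R\ge N^{-1/6}$, multiply $Y$ by $1+4N^{-1/6}$. For large $N$, the new value of $\Phi_N$ is at most the original $\Phi$ plus $C\Omega^K/N$, and (5) bounds the change in $\Phi_N$. If $R<N^{-1/6}$, use the first bound of the lemma at level $3N^{-1/6}$. In both cases
$$|\Phi_N-\Phi|\le C\Omega^KN^{-1/24}.$$

On a finite-dimensional parameter cube of side $(C\Omega)^{-1}$, the Landau–Kolmogorov inequality states
$$\|\partial^k\varphi\|_\infty\le C\big(\Omega^k\|\varphi\|_\infty+\|\varphi\|_\infty^{1/2}\|\partial^{2k}\varphi\|_\infty^{1/2}\big).$$
Apply it to $\varphi=\Phi_{2N}-\Phi_N$, using (5) with $\eta=1/48$. The resulting bound $C\Omega^KN^{-1/96}$ is summable over dyadic $N$ and uniform in the directions. ∎

*Proof of Proposition A.1.* **Stage II, infinite dimension.** By scaling, $u=G(R,z,\epsilon,c)$, where $\epsilon=\sqrt T$, $R=r/\epsilon$, and $G$ is $\Phi$ with $\mu=c\epsilon$. By Lemma B.1, $u$ is smooth for $r>0$ and tends to zero as $r\downarrow0$. The Markov property and Itô's formula give the heat equation, which reads
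$$2\sigma(z)^2G_{RR}=\partial_R\Big\{2\epsilon\nabla G[\Sigma z]-\epsilon(c-v)G-\tfrac R2G\Big\}+\tfrac12\Big\{G+\epsilon G_\epsilon-\epsilon^2\operatorname{tr}(\Sigma\nabla^2G)\Big\}.$$

Thus $G_{RR}=\partial_RQ_1+Q_0$. On $0<R\le1$, every derivative $\partial$ in $(z,\epsilon,c)$ of $Q_0$ and $Q_1$ is bounded by $C\Omega^K$. Apply $\partial$ to the equation and integrate from $R=1$. This bounds $\partial G_R$. Differentiating the equation then bounds all higher $R$-derivatives by induction. For $R\ge1$ we use Lemma B.1 directly.

In the coordinates $(r,z)$, a derivative of order $k$ in $r$ and along $e_1,\dots,e_j$ in $z$ is therefore at most
$$C\Omega^K(\sqrt T+r)^{-k}\prod_i\sigma(e_i).$$

**Stage II, finite dimension.** Here $u$ is a bounded solution of a nondegenerate heat equation, and it vanishes on a smooth lateral boundary. The interior and boundary Schauder estimates (Lieberman, 1996, Chapter IV), in parabolic cylinders of radius $D/C$, give the bounds in $(s,z)$. If a cylinder meets $s=a_1$, it is away from the lateral boundary, and we extend $1-u$ by zero.

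The dependence on $b$ is through a time shift and a rescaling. With $\theta=a_1/(a_1+b/c)$, the value $u(s,z,b)$ is the survival probability for $b=0$ started from $(a_1-\theta T,\sqrt\theta z)$. This gives the bounds in $b$.

**Stage I.** With $\epsilon=\sqrt T$, we have $u(s,z,b)=\mathbb E\,u(a_0,z+\epsilon W_1,b)$. The value of $r$ at the new point is $r-\epsilon Y_1$, where $\mu=c\epsilon$.

The function $u(a_0,\cdot,\cdot)$ is continuous, smooth on $r\ge0$ and zero on $r\le0$. So a distributional derivative of order $k$ is a regular part plus smooth multiples of the Dirac derivatives $\delta^{(i)}(r)$, $i\le k-2$. The regular part contributes at most $Cw^K$. For the others, apply (R3) to mollified indicators of the half-line beyond $r/\epsilon$. By (4),
$$|\mathbb E[\delta^{(i)}(r-\epsilon Y_1)\,\Xi]|\le Cw^K\epsilon^{-i-1}\,\mathbb P(|Y_1|\ge|r|/\epsilon)^{1/2}\le Cw^KD^{-i-1}.$$
In finite dimension, take the multipliers $\Xi$ supported near the boundary sphere. There $\sigma$ is bounded below, so (4) is not needed.

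In both stages, time derivatives follow from the heat equation. In infinite dimension and in the coordinates $(r,z)$, each derivative along $e$ carries a factor $\sigma(e)$. The Hessian in $z$ at fixed $r$ thus has the form $\Sigma^{1/2}M\Sigma^{1/2}$ with $M$ bounded. It differs from $\nabla^2u+2u_bI$ by three operators of rank one, which gives the Hilbert–Schmidt bound.

Continuity in $c$ follows from the bounds on $c$-derivatives in infinite dimension. In finite dimension it follows from pointwise continuity of $u$ and the Arzelà–Ascoli theorem. ∎

### B.3 Proof of Proposition A.2

Fix a boundary point $(s^*,z^*,0)$. Take $A$ large and then $r_0<1/A$ small. Consider
$$\varphi=r+Ar^2-\|z-z^*\|^2-(s-s^*)\quad\text{on}\quad\{0<r<r_0,\ \|z-z^*\|^2+s-s^*<2r_0,\ s\ge s^*\}.$$
Its generator is $(c-v)(1+2Ar)+4A\sigma(z)^2-v-1$, which is nonnegative. At the exit from this region, $\varphi\le2r_0$ if $r=r_0$, and $\varphi\le0$ otherwise.

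Started from $(s^*,z^*,b)$, the process therefore leaves through $r=r_0$ with probability at least $b/(2r_0)$. From there it survives with probability bounded below, because small balls have positive Wiener measure. Hence $u_b>0$.

Almost surely $a_0<\hat s<a_1$, by immediate oscillation at $a_0$ and time inversion at $a_1$. It thus suffices to prove the identity when $B$ is a compact interval and $\psi$ is bounded and continuous, with support where $w$ is bounded and $s$ is away from $a_0$ and $a_1$.

Partition $B+v$ by points $c_k$ with spacing $\epsilon$. On $\{c_k<S_\infty+v\le c_{k+1}\}$, replace $\hat s$ by the passage time $\tau$ for $c_k$. This time tends to $\hat s$ as $\epsilon\to0$. Given the path up to $\tau$, the event has probability
$$u^{c_{k+1}}(\tau,W_\tau,0)=\epsilon\tau u_b(\tau,W_\tau,0)+o(\epsilon),$$
and this probability is uniformly $O(\epsilon)$. Sum over $k$ and use dominated convergence. ∎

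### B.4 Proof of Theorem 4.1

#### B.4.1 Additional notations

Let $s_t$ be the image of $t/(n-t)$ under the piecewise linear map that makes $s_0=0$, $s_{n_0}=a_0$ and $s_{n_1}=a_1$. The slopes of this map are $1+O(1/n)$. Put
$$\zeta_i=\|X_i\|^2-v,\qquad A_i=X_i\otimes X_i-\Sigma,\qquad Z_t=\sqrt n(\bar X-\bar X_{t+}),$$
$$b_t=b_0+\bar\zeta+(s_t-1)\bar\zeta_{t+},\qquad b_0=\pm n^{-2/3}.$$
A subscript $t$ on $u,r,T,D,w$ denotes the value at $(s_t,Z_t,b_t)$. Let $\tau_n=\min\{t\ge n_0:r_t<0\}$, with $\tau_n=\infty$ if there is no such $t\le n_1$.

The score maximized in $S_1$ equals
$$\frac{n-t}t\|Z_t\|^2-\frac{n-t}n\hat v_{t-}-\frac tn\hat v_{t+},$$
where $\hat v_{t\pm}$ are the traces of the two unbiased sample covariances. Multiplied by $s_t$, the score differs from $\|Z_t\|^2-vs_t-(b_t-b_0)$ by a term whose maximum over $n_0\le t\le n_1$ has $L^2$ norm $O(1/n)$. This uses (1) and Doob's inequality.

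That maximum exceeds $n^{-2/3}$ with probability $O(n^{-2/3})$. Otherwise $\{S_1\le x\}$ lies between the events $\{\tau_n>n_1\}$ for the two signs of $b_0$. Also $u(0,0,b_0)=F(x)+O(n^{-2/3})$. It therefore suffices to expand $\mathbb P(\tau_n>n_1)-u_0$ for either sign.

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and the empirical measure of the whole sample, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the remaining observations come in uniformly random order. With $\Delta$ denoting the increment from $t$ to $t+1$,
$$\Delta Z=\frac{\sqrt n\,(X_{t+1}-\bar X_{t+})}{n-t-1},\qquad\Delta b=\bar\zeta_{t+}\Delta s+\frac{(1-s_{t+1})(\zeta_{t+1}-\bar\zeta_{t+})}{n-t-1}.\tag{6}$$
In particular, $Z$ is a martingale.

Put $\xi_i=1+\|X_i\|$ and $\delta_t=\xi_{t+1}/\sqrt n$. Define
$$\mathcal E=\Big\{\frac1n\sum_i\xi_i^{5/2}\le\mathbb E\xi_1^{5/2}+1\Big\}\in\mathcal F_0.$$
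The von Bahr–Esseen inequality with exponent $8/5$ gives $\mathbb P(\mathcal E^c)=O(n^{-3/5})$. On $\mathcal E$, for $t<n_1$,
$$\mathbb E_t\xi_{t+1}^{5/2}\le C,\quad\delta_t\le Cn^{-1/10},\quad\|\Delta Z\|\le C\delta_t,\quad|\Delta b|+\Delta s\le C\delta_t^2,\quad|\Delta r|\le Cw_t\delta_t.\tag{7}$$
By (R1), on $\mathcal E$ and for $t+k\le n_1$,
$$\mathbb E_t\max_{j\le k}\|Z_{t+j}-Z_t\|^q\le C\big(\sqrt{k/n}+n^{-1/10}\big)^q.\tag{8}$$

We next show that, for every $q$,
$$\mathbb P\big(\mathcal E,\ \max_{t\le n_1}w_t>\Lambda\big)\le C\Lambda^{-q},\qquad\Lambda\le n^{1/100}.\tag{9}$$
For $\|Z_t\|$ this is (8). In infinite dimension we must also bound $\sigma(Z_t)$ from below when $s_t\ge a_0/2$. Conditioning on $X_{t+1},\dots,X_n$ and using (R2) gives $\mathbb P(\sigma(Z_t)\le C/\Lambda)\le C\Lambda^{-q}$ for every $q$. Apply this at $O(\Lambda^4)$ equally spaced times, and use (8) between them.

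Let
$$V_t=\|\bar X_{t+}\|+\|\bar A_{t+}\|_{\rm HS}+|\bar\zeta_{t+}|,\qquad V^*=\sqrt n\max_{t\le n_1}V_t.$$
Doob's inequality gives $\mathbb E(V^*)^2\le C$. Set $\kappa=0$ off $\mathcal E$. On $\mathcal E$, let $\kappa$ be the first $t$ with $w_t>n^{1/100}$ or $V_t>n^{-1/5}$. Then $\mathbb P(\kappa\le n_1)=O(n^{-3/5})$. With $\nu=\tau_n\wedge\kappa\wedge n_1$,
$$\mathbb P(\tau_n>n_1)-u_0=\mathbb E\sum_{t<\nu}\Delta u+O(n^{-3/5}).\tag{10}$$

For each stage and dyadic $h\le1\le\Lambda$, let $\mathcal C=\mathcal C(\iota,h,\Lambda)$ be the set of $t<\nu$ in that stage with
$$h/2<D_t\le h,\qquad\Lambda/2<\max_{t'\le t}w_{t'}\le\Lambda.$$
This set is empty unless $h\ge n^{-1/2}/C$ and $\Lambda\le2n^{1/100}$. It has at most $Cnh^2$ elements, and $\{t\in\mathcal C\}\in\mathcal F_t$.

#### B.4.2 Estimates near the boundary

**Lemma B.2.** *We have $\mathbb P(\mathcal C\ne\emptyset\mid\mathcal F_0)\le C\Lambda^Kh^{5/4-\iota}$.*

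*Proof.* We may assume $h\le(C_0\Lambda)^{-K_0}$ with $C_0,K_0$ as large as we wish. Start at the first time $t'$ of the stage with $T_{t'}\le h^{1/10}$. Stop at $\nu$, at the end of the stage, or when $\|Z_t-Z_{t'}\|>h^{1/40}$. By (8), the last event has probability $O(h^2)$.

If $\mathcal C$ is reached before stopping, then $\|Z_{t'}\|\le\Lambda$ and $a:=2\sigma(Z_{t'})\ge1/(C\Lambda)$. In infinite dimension this follows from $w_t\le\Lambda$, and in finite dimension from $|r_t|\le h$. So we may assume both inequalities.

Put $Y_t=r_t/a$. Before stopping, (6) and (7) give
$$|\mathbb E_t\Delta Y|\le\frac{C\Lambda}n,\qquad|\mathbb E_t(\Delta Y)^2-\Delta s|\le\frac{C\Lambda^Kh^{1/40}}n,\qquad\mathbb E_t|\Delta Y|^{5/2}\le\frac{C\Lambda^K}{n^{5/4}}.$$

Let $g(T,y)=T^{-1/2}e^{-y^2/(2T)}$, and define
$$\Theta(T,y)=\begin{cases}\displaystyle\int_0^\infty\lambda^{-3/4}g(T+\lambda,y)\,d\lambda&\text{in stage I},\\[2ex]\displaystyle-\int_0^\infty\lambda^{-3/4}g_y(T+\lambda,y+\sqrt\lambda)\,d\lambda,\quad y\ge0,&\text{in stage II}.\end{cases}$$
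Both functions solve $\Theta_T=\frac12\Theta_{yy}$. They are parabolically homogeneous of degree $-\theta$, where $\theta=3/2-\iota$. They are positive and smooth on the compact set where $\varrho:=\sqrt T+|y|$ equals one. Hence
$$\Theta\asymp\varrho^{-\theta},\qquad|\partial_y^k\Theta|\le C\varrho^{-\theta-k}.$$

Put $\bar T_t=T_t+h^{9/5}$ and $\Theta_t=\Theta(\bar T_t,Y_t)$, with $\Theta_t=0$ after an exit in stage II. Let $e_t=|\Delta Y|+n^{-1/2}$. We claim that
$$\Theta_{t+1}\le\Theta_t-\Theta_T\Delta s+\Theta_y\Delta Y+\tfrac12\Theta_{yy}(\Delta Y)^2+C\Theta_t\,e_t^{5/2}\bar T_t^{-5/4}.$$
If $e_t\le\varrho/C$ and there is no exit, this is Taylor's formula. If $e_t\le\varrho/C$ and there is an exit, the right side is positive. If $e_t>\varrho/C$, use $\Theta_{t+1}\le C\bar T_t^{-\theta/2}$ and $\theta\le5/2$.

Since $n\bar T_t\ge h^{-1/5}/C$, it follows that
$$\mathbb E_t\Theta_{t+1}\le\Theta_t\Big(1+\frac{C\Lambda^Kh^{1/40}}{n\bar T_t}\Big).$$
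The product of these factors is bounded, because $\sum_t(n\bar T_t)^{-1}\le C\log(1/h)$.

Initially $\Theta_{t'}\le Ch^{-\theta/20}$, and on $\mathcal C$ we have $\Theta_t\ge h^{-9\theta/10}/C$. Optional stopping bounds the probability of reaching $\mathcal C$ by $Ch^{17\theta/20}\le Ch^{5/4-\iota}$. ∎

**Lemma B.3.** *In stage II, for $R\ge1$,*
$$\mathbb E_0\,\#\{t\in\mathcal C:r_t\le R/\sqrt n\}\le C\Lambda^KR^2\,\mathbb P(\mathcal C\ne\emptyset\mid\mathcal F_0).$$

*Proof.* The claim is trivial unless $R^2\le n(C_0\Lambda)^{-K_0}$. In that case $\sigma(Z_t)\ge1/(C\Lambda)$ at every counted time $t$.

For $t+k\le n_1$, let $M=\sqrt{n/k}\,\langle Z_t,Z_{t+k}-Z_t\rangle$. The variance formula for sampling without replacement, the bound $V_t\le n^{-1/5}$ and (R1) give
$$\mathbb E_tM=0,\qquad\mathbb E_tM^2\ge(C\Lambda)^{-2},\qquad\mathbb E_t|M|^{5/2}\le C\Lambda^{5/2}.$$
By the Hölder and Paley–Zygmund inequalities, $\mathbb P(M\ge p\mid\mathcal F_t)\ge p$ for some $p=(C\Lambda)^{-K}$.

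Next,
$$r_{t+k}\le r_t-2M\sqrt{k/n}+U,$$
where $U=c(s_{t+k}-s_t)+|b_{t+k}-b_t|$ satisfies $\mathbb E_tU\le Ck/n$. Choose $k=\lceil4R^2/p^2\rceil$. For large $C_0,K_0$, Markov's inequality gives $\mathbb P(U>p\sqrt{k/n}\mid\mathcal F_t)\le p/2$.

So after each counted time, the process stops within $k$ steps with conditional probability at least $p/2$. Given a first counted time, the expected count is at most $Ck/p$. ∎

**Lemma B.4.** *Let $\gamma=1/10$. For every fixed $K$, the following are bounded uniformly in $n$ and $x\in J$:*
$$\mathbb E\,\frac1n\sum_{t<\nu}w_t^K\big(\xi_{t+1}^{3+\gamma}D_t^{\iota-3-\gamma}+V^*D_t^{\iota-2-\gamma}\big),\tag{11}$$
$$\mathbb E\sum_{n_0\le t<\nu}w_t^K(\xi_{t+1}/D_t)^{1+\gamma}\,\mathbf 1\{r_{t+1}<r_t/2\}.\tag{12}$$

*Proof.* The variable $m_n=n^{-1}\sum_i\xi_i^{3+\gamma}$ is $\mathcal F_0$-measurable and bounded in $L^{4/(3+\gamma)}$. Lemma B.2 gives $\mathbb E[m_n;\mathcal C\ne\emptyset]\le C\Lambda^Kh^{5/4-\iota}$. Hölder's inequality and (9) bound the same quantity by $C\Lambda^{-q}$ for every $q$. Taking the geometric mean with weights $9/10$ and $1/10$, we obtain
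$$\mathbb E[m_n;\mathcal C\ne\emptyset]\le C\Lambda^{-q}h^{9/8-\iota}\quad\text{for every }q.$$

For $\varphi\ge0$ we have $\mathbb E_t\varphi(\xi_{t+1})\le Cn^{-1}\sum_j\varphi(\xi_j)$. Hence $\mathcal C$ contributes at most $C\Lambda^{K-q}h^{1/8-\gamma}$ to the first term of (11). By Cauchy–Schwarz, it contributes at most $C\Lambda^Kh^{\iota-\gamma}\,\mathbb P(\mathcal C\ne\emptyset)^{1/2}$ to the second.

The event in (12) forces $r_t\le C\Lambda\xi_{t+1}/\sqrt n$. Apply Lemma B.3 with $R=C\Lambda\xi_j$ for each value $\xi_j$ in the unordered sample. The contribution of $\mathcal C$ to (12) is then at most $C\Lambda^Kh^{-1-\gamma}\,\mathbb E[m_n;\mathcal C\ne\emptyset]$.

All three bounds are summable over dyadic $h$ and $\Lambda$. ∎

#### B.4.3 Proof of (a)

With derivatives evaluated at $(s_t,Z_t,b_t)$, put
$$\mathcal T_t=u_s\Delta s+u_b\Delta b+\nabla u[\Delta Z]+\tfrac12\nabla^2u[\Delta Z^{\otimes2}]+\tfrac16\nabla^3u[\Delta Z^{\otimes3}]+(\Delta s\,\nabla u_s+\Delta b\,\nabla u_b)[\Delta Z].$$
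For $t<\nu$, the weight $w$ changes by a bounded factor along the segment joining two successive states. Call the step *short* if $w_t\delta_t\le D_t/C_1$, where $C_1$ is so large that $D\ge D_t/2$ along the segment. There are three cases.

*Short steps, other than exits in stage II.* The set $\{r\ge0\}$ is convex, so Taylor's formula applies. Proposition A.1 and (7) give
$$|\Delta u-\mathcal T_t|\le Cw_t^KD_t^\iota(\delta_t/D_t)^{3+\gamma}.\tag{13}$$

*Steps that are not short.* In stage II, $|\Delta u|\le1$. In stage I, the first derivative bounds give $|\Delta u|\le Cw_t^K\delta_t$. Since $\delta_t/D_t\ge1/(C_1w_t)$, bounding each term separately again gives (13).

*Short exits in stage II.* Here $r_t\le Cw_t\delta_t$. At the boundary point $(s_t,Z_t,b_t-r_t)$, we have $u=0$ and $du=u_b\,dr$. Up to errors $O(w_t^K\delta_t^2/D_t^2)$, it follows that $u_t=u_br_t$ and $\mathcal T_t=u_b\Delta r$. Since $u_{t+1}=0$,
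$$\Delta u-\mathcal T_t=u_b|r_{t+1}|+O\big(w_t^K(\delta_t/D_t)^{1+\gamma}\big).$$

Let $O_n=\sqrt n\,u_b|r_{t+1}|$ if some step $t<\nu$ is a short exit in stage II, and $O_n=0$ otherwise. By (10) and Lemma B.4,
$$\sqrt n\,\{\mathbb P(\tau_n>n_1)-u_0\}=\mathbb E\sum_{t<\nu}\sqrt n\,\mathbb E_t\mathcal T_t+\mathbb EO_n+O(n^{-\gamma/2}).\tag{14}$$
By (12), $O_n$ is bounded in $L^{1+\gamma}$.

From (6), the heat equation and $\operatorname{tr}A_i=\zeta_i$, we get
$$\begin{aligned}\sqrt n\,\mathbb E_t\mathcal T_t={}&\Delta s\Big\{\tfrac12\big\langle\nabla^2u+2u_bI,\ \sqrt n\,\bar A_{t+}\big\rangle+\tfrac{1+s_t}6\,\mathbb E_t\nabla^3u[X_{t+1}^{\otimes3}]\\&\qquad+(1-s_t)\,\mathbb E_t\big(\zeta_{t+1}\nabla u_b[X_{t+1}]\big)\Big\}+O\big(n^{-6/5}w_t^K(D_t^{\iota-3}+V^*D_t^{\iota-2})\big).\end{aligned}\tag{15}$$
By Proposition A.1 and (11), the sum of (15) over $t<\nu$ is bounded in $L^1$. This proves (a).

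#### B.4.4 Proof of (b)

Let $x_n\to x$ in $J$. We show that (14), taken at $x_n$, tends to the value $\Psi(x)$ in (3). Convergence along all such sequences implies that $\Psi$ is continuous and that the convergence is uniform.

By Donsker's theorem in Hilbert space, $(Z_t,\sqrt n\,\bar A_{t+})$, indexed by $s_t$, converges to a centered Gaussian pair $(W,\mathbb A)$. Also $\max_t|b_t|\to0$ in probability.

Almost surely, $W$ is off the boundary at $a_0$ and $a_1$, and it crosses the boundary immediately after first touching it. So $s_\nu\to\tau\wedge a_1$ jointly with the paths. Along the limit path, $D$ is bounded below and $w$ is bounded above.

*Step 1: the Taylor terms vanish.* By the law of large numbers, the empirical third moments in (15) converge to those of $X$. The convergence is uniform over $t\le n_1$ and over trilinear forms of norm one. Hence the sum of (15) converges in law to
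$$\int_0^{\tau\wedge a_1}\Big\{\tfrac12\langle\nabla^2u+2u_bI,\mathbb A_s\rangle+\tfrac{1+s}6\,\mathbb E_X\nabla^3u[X^{\otimes3}]+(1-s)\,\mathbb E_X\big(\|X\|^2\nabla u_b[X]\big)\Big\}\,ds.$$
The derivatives are taken at $(s,W_s,0)$, and $\mathbb E_X$ averages over an independent $X$.

The sums are uniformly integrable. Indeed, by (11), the terms with $D_t<h$ or $w_t>\Lambda$ contribute at most $C(h^\gamma+\Lambda^{-1})$ in $L^1$. The sum of the other terms is bounded by $C_{h,\Lambda}(m_n+V^*)$.

Since $u$ is even in $z$, the limit changes sign under $(W,\mathbb A)\mapsto(-W,-\mathbb A)$. Its expectation is therefore zero.

*Step 2: the exit direction is not arithmetic.* We show that, almost surely on $\{a_0<\tau<a_1\}$, the variable $\langle z,X\rangle$ is non-arithmetic at $z=W_\tau$. In dimension one this is assumed.

Otherwise, choose linearly independent support points $e_1,e_2$ of $X$. If $\langle z,X\rangle$ is arithmetic, then $z$ is orthogonal to a nonzero integer combination $e$ of $e_1$ and $e_2$. There are countably many such $e$. Fix one, and write
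$$W=\langle W,e\rangle\,\Sigma e/\sigma(e)^2+W',$$
where $W'$ is a Brownian motion independent of $\langle W,e\rangle$.

If $\langle W_\tau,e\rangle=0$, then $\tau$ belongs to $\mathcal Z=\{s\in[a_0,a_1]:\|W'_s\|^2=cs\}$. The process $\|W'_s\|^2-cs$ has constant drift and a continuous diffusion coefficient that is positive on $\mathcal Z$. By localization, a time change and Girsanov's theorem, $\mathcal Z$ is covered by countably many Lipschitz images of Brownian level sets. By (R5), it has zero $\frac12$-dimensional measure.

The independent process $\langle W,e\rangle$ has a zero in a given subinterval of $[a_0,a_1]$ of length $\epsilon$ with probability at most $C\sqrt\epsilon$. So it almost surely has no zero in $\mathcal Z$.

*Step 3: the overshoot.* Fix a large $R$, and let $t_R$ be the first $t\ge n_0$ with $r_t\le R/\sqrt n$. On $\{a_0<\tau<a_1\}$, the pair $(s_{t_R},Z_{t_R})$ converges to $(\tau,W_\tau)$.

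A step from above $R/\sqrt n$ to below $R/(2\sqrt n)$ has $r_{t+1}<r_t/2$ and $w_t\xi_{t+1}\ge R/C$. By (12), such a step occurs before $\nu$ with probability at most $C/R$. Apart from this event, $\sqrt n\,r_{t_R}\in[R/2,R]$. Pass to a subsequence along which it converges jointly with the path to a variable $R'$.

Given $\mathcal F_{t_R}$, the next observations are sampled without replacement from an empirical measure that tends to the law of $X$. By (6), in the sense of finite-dimensional distributions,
$$\big(\sqrt n\,r_{t_R+k}\big)_{k\ge0}\ \xrightarrow{w}\ \Big(R'-2(1+\tau)\sum_{i\le k}\langle W_\tau,X_i'\rangle\Big)_{k\ge0}.$$
Here the $X_i'$ are i.i.d. copies of $X$, independent of $(\tau,W_\tau,R')$.

The first negative value is a continuous function of the limiting walk, unless its first nonpositive value is zero. By Step 2, (R4) and dominated convergence, that exception has probability tending to zero as $R\to\infty$.

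Letting $R\to\infty$ in (R4), we conclude that on $\{a_0<\tau<a_1\}$, the variable $\sqrt n|r_{\tau_n}|$ converges jointly with the exit point to $2(1+\tau)O$. Given $(\tau,W_\tau)$, the variable $O$ has the limiting overshoot law, with mean $\beta(W_\tau)$.

By (12), the probability of an exit in stage II that is not short tends to zero. Hence
$$O_n\ \xrightarrow{w}\ 2(1+\tau)\,u_b(\tau,W_\tau,0)\,O\,\mathbf 1\{a_0<\tau<a_1\}.$$
Since $O_n$ is bounded in $L^{1+\gamma}$, we get $\mathbb EO_n\to\Psi(x)<\infty$. With Step 1 and (14), this proves (b) for $S_1$.

For $\widetilde S_1-v$, repeat the proof with $b_t\equiv b_0$. In (15), the last term in braces is replaced by $-u_b\sqrt n\,\bar\zeta_{t+}$. This term is controlled by (11), and its limit is again odd under the joint sign change of the Gaussian limits. Everything else is unchanged. ∎
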